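# The Exact Trade-off between Width and Tree Size in Forests Expressing Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random forest classifies by a majority vote of decision trees, and a forest with fewer trees generally needs larger ones. The basic test case for this trade-off is the majority function of $n$ bits, which is a forest of $n$ stumps. Akutsu, Melkman and Takasu expressed it with $n-2c$ trees of size $O(n^{c+1})$ each. It has remained open whether the exponent must grow with $c$. This work determines the exponent: for every fixed $c\ge 1$, the smallest forest has $\Theta(n^{\lceil c/2\rceil+1})$ leaves in total, and the best possible size of the largest tree is $\Theta(n^{\lceil c/2\rceil})$. We also prove that polynomial size is possible if and only if the number of removed trees stays bounded. The lower bounds use a leaf-by-leaf parity count resembling the one that Lyu, Wu, Zheng and Ye used to separate deep trees from forests.

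## 1 Introduction

Random forests [5] are among the most widely used classifiers for tabular data, and they are the building blocks of deep forests [19]. The cost of storing and inspecting a forest depends on its *width*, the number of trees, and on its *tree size*. The effect of width on accuracy has been studied empirically [15]. Much less is known about how much tree size is needed to make up for lost width.

Lyu et al. [14] recently compared each of these two quantities with a third one, the number of layers in a cascade. Their lower bounds rest on one observation: a leaf is a box, and the two classes of the parity function are balanced on a box up to one point. Adding these imbalances over all leaves shows that a forest expressing parity is exponentially large. They do not compare width with tree size.

That comparison was raised by Kumano and Akutsu [12]. They proved that $T$ trees expressing the majority of $n$ bits need $\Omega((2^n/\sqrt n)^{2/(T+1)})$ nodes, and they left upper bounds open. Akutsu et al. [1] gave a partial answer: for constant $c$, it suffices to use $T=n-2c$ trees of size $O(n^{c+1})$. They obtained the same size for moving the threshold by $c$ while keeping $n$ trees.

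These bounds are far apart, since the lower bound is only a constant once $T\ge n/2$. They do not say whether the exponent has to grow with $c$. They do not even say whether half of the trees can be removed at polynomial cost.

**Table 1.** Size of the largest tree when $n-2c$ trees express the majority of $n$ bits.

| Regime | Previous bounds | This work |
|---|---|---|
| $c\geq 1$ fixed | $O(n^{c+1})$ [1] | $\Theta(n^{\lceil c/2\rceil})$ |
| $c\to\infty$, $c\le \sqrt n/(\ln n)^{3/2}$ | $n^{O(c)}$ [1], $\Omega(1)$ [12] | $n^{\Theta(c)}$ |
| $\sqrt n\le c\le n/4$ | $\Omega(1)$ [12] | $\exp(\Omega(\sqrt{n/\ln n}))$ |

**Contributions.** We answer both questions, as summarized in Table 1.

- We determine the optimal size up to a factor $2^{O(c)}$ for all $c\le n^{1/7}$. Theorem 1 roughly halves the exponent of [1], and Theorem 2 shows that no forest does better. Both theorems also cover shifted thresholds.
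- We show in Theorem 3 that majority has polynomial-size forests of $T\le n$ trees exactly when $n-T$ is bounded.

**Organization.** Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 states the results and explains the ideas behind them. Section 5 works through the smallest cases, and Section 6 concludes. The appendices contain all proofs.

## 2 Related work

The size of tree ensembles has mostly been studied by comparison with other models. Vidal and Schiffer [18] compute a smallest single tree equivalent to a given ensemble. Komusiewicz et al. [10] show that ensembles can need exponentially fewer cuts than single trees. The work closest to ours is [1], whose construction compensates for missing trees by turning the first few zero votes into ones. Our upper bound uses the same device and adds a way to divide the search for these zeros.

Circuit complexity asks a related question: can majority be written as a majority of smaller majorities [11]? Hrubeš et al. [9] prove that some gate in such a circuit needs fan-in $n/2-o(n)$. Lecomte et al. [13] study compositions of arbitrary functions that each read few variables. These results restrict the type or the fan-in of the lower gates. A small decision tree can read every variable, so they do not determine the size of forests.

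Our proofs borrow several tools. Lemma 5 is due to Hegedűs [8], and we include the short counting proof of Alon [2]. Hegedűs's method also underlies [9]. Congruences modulo primes were used to study univariate integer-valued polynomials of small range in [7, 6]. Removing wide conjunctions by a restriction is standard in proof complexity [4]. Testing a generating function for nonnegative coefficients after multiplying by a power of $1-t$ is familiar from Hilbert depth [17]. Parity sums have long been used against voting polynomials [3], and the form we use, one unit per leaf, resembles that of [14].

## 3 Preliminaries

The input space is $\{0,1\}^n$. We write $|x|$ for the number of ones in $x$ and $Z(x)$ for the number of zeros. The inputs with $|x|=w$ form *slice* $w$.

A decision tree tests one variable at each internal node and has a label in $\{0,1\}$ at each leaf. We may assume that no path tests a variable twice. A leaf $\lambda$ is then described by the disjoint sets $A_\lambda$ and $B_\lambda$ of variables that its path requires to be $1$ and $0$, respectively. Its indicator is
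$$\mathbf 1_\lambda(x)=\prod_{i\in A_\lambda}x_i\prod_{i\in B_\lambda}(1-x_i).$$

A forest consists of an odd number $T$ of trees and outputs their majority vote. Its *size* is its total number of leaves, which is within a factor $2$ of its number of nodes. We denote by $N(x)$ the number of trees voting $0$. Thus $N$ is the sum of the indicators of all leaves labeled $0$.

For an integer $1\le\theta\le n$, the threshold function $f_\theta$ equals $1$ exactly when $|x|\ge\theta$. Majority is the case of odd $n$ and $\theta=(n+1)/2$.

**Definition 1.** For odd $T\le n$, let $\mathcal C(n,\theta,T)$ be the minimum size of a forest of $T$ trees that agrees with $f_\theta$ on every input. The *deficit* of $(n,\theta,T)$ is
$$c=\max\{\theta,\;n+1-\theta\}-\frac{T+1}{2}.$$

The deficit covers both settings of [1]. It equals $(n-T)/2$ for majority, and it equals $|\theta-(n+1)/2|$ when $T=n$.

Exchanging $0$ and $1$ in all inputs and labels replaces $\theta$ by $n+1-\theta$ and preserves size and deficit. For lower bounds we may therefore assume $\theta\le(n+1)/2$. Throughout, $n_0$ is a sufficiently large absolute constant.

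## 4 Main results

Section 4.1 turns a parity count into a lower bound for sums of leaves that equal $Z-c$. Section 4.2 shows that the vote count of every small forest is such a sum on a large set of inputs. Sections 4.3 and 4.4 derive the trade-off.

### 4.1 Parity sums over boxes

Lyu et al. [14] sum parity over the whole input space. We sum it over many smaller boxes and group the results by dimension.

**Definition 2.** Let $g:\{0,1\}^I\to\mathbb R$ and $\sigma\subseteq I$. Let $\mathcal X_\sigma$ be the box of inputs that vanish outside $\sigma$. The *parity sum* of $g$ over this box and the *parity profile* of $g$ are
$$\mathrm{par}_\sigma(g)=\sum_{x\in\mathcal X_\sigma}(-1)^{|\sigma|-|x|}g(x),\qquad P_g(t)=\sum_{\sigma\subseteq I}\mathrm{par}_\sigma(g)\,t^{|\sigma|}.$$

**Lemma 1.** *The following statements hold.*

1. *A leaf satisfies $\mathrm{par}_\sigma(\mathbf 1_\lambda)=(-1)^{|\sigma|-|A_\lambda|}$ if $A_\lambda\subseteq\sigma\subseteq A_\lambda\cup B_\lambda$, and $\mathrm{par}_\sigma(\mathbf 1_\lambda)=0$ otherwise. Its profile is $t^{|A_\lambda|}(1-t)^{|B_\lambda|}$.*
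2. *If two functions agree on all $x$ with $|x|\le J$, their profiles agree in all degrees at most $J$.*

The first part is the balance property of [14] in the Boolean case. A leaf contributes at most one unit to a box, and it contributes only if it meets the box in a single point. The next lemma weights these units so that every leaf contributes at least $-1$, while the function $Z-c$ has a large negative total.

**Lemma 2.** *Let $0<\delta\le1/40$, and let $n,c,r,s$ be positive integers with $r-1\le(1/2-6\delta)c$ and $s+1\le\delta n/2$. Let $|I|\le n$. Suppose that $L$ leaves on $\{0,1\}^I$, with repetitions allowed, satisfy $|B_\lambda|\le s$ and*
$$\sum_\lambda \mathbf 1_\lambda(x)=Z(x)-c\qquad\text{whenever }|x|\le(1/2-4\delta)n .$$
*Then*
$$L\ge\frac{\delta^3cn^2}{8}\left(\frac{3n}{4c}\right)^{r-1}.$$

To see why, divide all profiles by $(1-t)^r$. A leaf requiring at most $r$ zeros then has nonnegative coefficients. The coefficients obtained from $Z-c$ become negative by degree about $(r-1)n/c$. If this degree is below $n/2$, the leaves requiring more than $r$ zeros must supply the negative part, and each of them supplies very little. Lemmas 1 and 2 are proved in Appendix B.

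### 4.2 Small forests count exactly

Correctness only requires $N(x)$ to lie on the right side of $T/2$, so Lemma 2 does not yet apply. We now show that a small forest has far less freedom. In this subsection, $n\ge n_0$, and the forest has $T\le n$ trees and expresses $f_\theta$, where $\theta\le(n+1)/2$ and the deficit is $c$.

**Lemma 3.** *Let $0<\delta\le1/40$, and let $d$ be an integer with $1\le d\le(\delta/5)\sqrt{n/\ln n}$. Consider a subcube that fixes at most $\delta n$ variables to $0$ and at most $\theta-1-\delta n$ variables to $1$. If every leaf meeting the subcube tests at most $d$ free variables, then $N=Z-c$ on the whole subcube.*

Lemma 3 says that the decisions of shallow trees determine their vote count, even far from the decision boundary. Next to the boundary, $N$ takes only $O(d)$ values. For a large prime $q$, its residues modulo $q$ at distance $q$ from the boundary must lie in the same small set. Many primes together force $N$ to change at a positive integer rate. A rate of two or more would require more than $n$ trees.

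Small trees need not be shallow, and the optimal ones have paths of linear length. The next lemma handles this by choosing a separate subcube for each input.

**Lemma 4.** *Let $0<\delta\le 1/40$ and $c\le\delta n$. Suppose that the forest has size $L\le\exp\big((\delta^2/30)\sqrt{n/\ln n}\big)$, and put $s=\lceil2\delta^{-1}\ln L\rceil$. Then $s+1\le\delta n/2$, and there is a set $R$ of at most $\delta n$ variables with the following properties.*

1. *Every leaf with $B_\lambda\cap R=\varnothing$ has $|B_\lambda|\le s$.*
2. *We have $N(x)=Z(x)-c$ for every $x$ that equals $1$ on $R$ and has at most $(1/2-4\delta)n$ other ones.*

Once the variables in $R$ are fixed to $1$, these are the hypotheses of Lemma 2. Lemmas 3 and 4 are proved in Appendix C.

### 4.3 Every four removed trees cost a factor of $n$

We begin with the construction.

**Theorem 1.** *If the deficit satisfies $1\le c\le n/10$, then $f_\theta$ is expressed by a forest of $T$ trees, each with at most*
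$$2\cdot16^c\,(3n/c)^{\lceil c/2\rceil}$$
*leaves.*

All trees first read a common block of $4c$ variables. If the block contains enough zeros and enough ones, opposite votes cancel and fewer trees suffice. Suppose instead that the block is almost all ones. As in [1], up to $c$ zero votes outside the block must be turned into ones.

The block has already used up some of the ones. On an input that does not exceed the threshold, *each half* of the remaining variables therefore contains at least $c$ zeros. The two halves can share the work without reading each other, and no tree has to find more than $\lceil c/2\rceil$ zeros before its own variable.

It is natural to ask whether a finer division, or an entirely different forest, can save more. The next theorem rules this out.

**Theorem 2.** *If $n\ge n_0$ and the deficit satisfies $1\le c\le n^{1/7}$, then*
$$\mathcal C(n,\theta,T)\ge\frac{n}{10^6\,c}\left(\frac{3n}{4c}\right)^{\lceil c/2\rceil}.$$

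Since there are at most $n$ trees, Theorems 1 and 2 match up to a factor $2^{O(c)}$. For every fixed deficit $c\ge1$ they give
$$\mathcal C(n,\theta,T)=\Theta\big(n^{\lceil c/2\rceil+1}\big),$$
and the best possible size of the largest tree is $\Theta(n^{\lceil c/2\rceil})$. For majority, removing two or four trees requires trees of linear size, removing six or eight requires quadratic size, and so on. Both theorems are proved in Appendix D.

### 4.4 Polynomial size saves only a constant number of trees

The last result applies to every width.

**Theorem 3.** *Let $n\ge n_0$ and $T<n$ be odd, and put $c=(n-T)/2$. Then*
$$\mathcal C\Big(n,\frac{n+1}2,T\Big)\ge\min\Big\{n^{c/7},\ \exp\big(10^{-5}\sqrt{n/\ln n}\big)\Big\}.$$
*Consequently, majority has polynomial-size forests of $T(n)\le n$ trees if and only if $n-T(n)=O(1)$.*

Thus the assumption in [1] that $n-T$ is constant cannot be relaxed at all. Removing even $\log\log n$ trees forces superpolynomial size. The proof, in Appendix E, uses the same lemmas with a constant value of $\delta$.

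## 5 Examples

The smallest cases can be checked by hand, and they show why the two bounds meet.

**Four removed trees.** Take majority with $c=2$, and set the common block to all ones. In each half, the tree of variable $i$ votes $0$ exactly when $x_i=0$ and an earlier variable of that half is $0$. For a half of $\ell$ variables, this gives $\binom \ell2$ leaves labeled $0$, with total profile
$$\sum_{p=1}^{\ell-1}(\ell-p)\,t^{p-1}(1-t)^2=\ell(1-t)-1+t^{\ell}.$$
If the two halves have $m$ variables in total, their profiles add up to $m(1-t)-2$ in all degrees below $\lfloor m/2\rfloor$. This is the profile of $Z-2$. The agreement ends there, in line with the constant $1/2$ in Lemma 4.

**Six removed trees.** The coefficient of $t^j$ in $(m(1-t)-c)/(1-t)^2$ is $m-c(j+1)$. For $c=2$ it stays nonnegative until about $m/2$, and leaves with two zeros suffice, as above. For $c=3$ it turns negative near $m/3$. Leaves with at least three zeros are then unavoidable, and Lemma 2 shows that the forest has $\Omega(n^3)$ leaves.

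## 6 Conclusion

We have determined the cost of removing a fixed number of trees from the majority forest, and the cost of shifting its threshold by a fixed amount. We have also characterized the widths at which majority has polynomial-size forests. Our bounds do not match once more than about $\sqrt n$ trees are removed. In particular, it remains open whether $n/2$ trees need size $2^{\Omega(n)}$. Extending Lemma 3 to deeper trees would be a natural route to this question.

## Appendix A. Mathematical symbols

| Symbol | Meaning |
|---|---|
| $n$, $T$ | numbers of variables and of trees |
| $f_\theta$ | function that equals $1$ when at least $\theta$ variables are $1$ |
| $c$ | deficit |
| $L$ | number of leaves |
| $\mathcal C(n,\theta,T)$ | minimum size of $T$ trees expressing $f_\theta$ |
| $\lvert x\rvert$, $Z(x)$ | numbers of ones and of zeros in $x$ |
| $N(x)$ | number of trees voting $0$ |
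| $A_\lambda$, $B_\lambda$ | variables that leaf $\lambda$ requires to be $1$ and $0$ |
| $\mathrm{par}_\sigma(g)$, $P_g$ | parity sum and parity profile |
| $[t^j]P$ | coefficient of $t^j$ in the formal power series $P$ |

## Appendix B. Complete proofs for Section 4.1

**Proof of Lemma 1.** If $A_\lambda\not\subseteq\sigma$, the leaf misses $\mathcal X_\sigma$. If some $i\in\sigma$ lies outside $A_\lambda\cup B_\lambda$, flipping $x_i$ pairs the points of the leaf in $\mathcal X_\sigma$ with opposite signs. In both cases the parity sum is zero.

Otherwise the leaf meets $\mathcal X_\sigma$ only in the point whose set of ones is $A_\lambda$. This point contributes $(-1)^{|\sigma|-|A_\lambda|}$. Summing over $\sigma$ by the binomial theorem gives the profile.

For the second part, $\mathrm{par}_\sigma(g)$ involves only inputs with $|x|\le|\sigma|$. $\square$

**Proof of Lemma 2.** Put $m=|I|$, $\alpha_\lambda=|A_\lambda|$ and $\beta_\lambda=|B_\lambda|$. Since $Z=\sum_{i\in I}(1-x_i)$, the profile of $Z-c$ is $m(1-t)-c$. By Lemma 1, it agrees with $\sum_\lambda t^{\alpha_\lambda}(1-t)^{\beta_\lambda}$ in all degrees at most $(1/2-4\delta)n$. Multiplication by the formal power series $(1-t)^{-r}$ preserves this agreement. Hence, for $1\le j\le(1/2-4\delta)n$,
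$$\sum_\lambda[t^j]\,t^{\alpha_\lambda}(1-t)^{\beta_\lambda-r}=\binom{j+r-1}{r-1}\left(\frac{m(r-1)}{j+r-1}-c\right).\tag{1}$$

*The right side is negative.* Suppose also that $j\ge(1/2-5\delta)n$. Then
$$\frac{m(r-1)}{j+r-1}\le c\,\frac{1/2-6\delta}{1/2-5\delta}\le c(1-2\delta).$$
Moreover, $j\ge3n/8$ and $r-1\le c/2$, so $\binom{j+r-1}{r-1}\ge(3n/(4c))^{r-1}$. The right side of (1) is therefore at most
$$-2\delta c\left(\frac{3n}{4c}\right)^{r-1}\qquad\text{for }(1/2-5\delta)n\le j\le(1/2-4\delta)n.\tag{2}$$

*Choice of weights.* Let $j_0=\lceil(1/2-5\delta)n\rceil$ and $W=\lceil\delta n/4\rceil$. Define $\varphi_j\ge0$ by
$$\Phi(y)=\sum_j\varphi_jy^j=y^{j_0}\,(1+y+\dots+y^{W-1})^2\left(\frac{1+y}2\right)^s.$$
The weights sum to $W^2$. They are supported on the range in (2), because
$$j_0+2W-2+s\le(1/2-5\delta)n+1+\delta n/2+s\le(1/2-4\delta)n .$$
For $1\le i\le s$ we have
$$(1-y)^i\Phi(y)=y^{j_0}(1-y^W)(1+\dots+y^{W-1})\left(\frac{1-y^2}2\right)^{i-1}\left(\frac{1+y}2\right)^{s-i+1}.$$
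The coefficients of $(1-y^W)(1+\dots+y^{W-1})$ lie in $[-1,1]$. Multiplication by $(1-y^2)/2$ or by $(1+y)/2$ preserves this property. Thus all coefficients of $(1-y)^i\Phi(y)$ lie in $[-1,1]$.

*Contribution of one leaf.* Define
$$\Lambda_\lambda=\sum_j\varphi_j\,[t^j]\,t^{\alpha_\lambda}(1-t)^{\beta_\lambda-r}.$$
If $\beta_\lambda\le r$, every term is nonnegative. Otherwise $i=\beta_\lambda-r$ lies between $1$ and $s$, and
$$\Lambda_\lambda=\sum_{u=0}^i(-1)^u\binom iu\varphi_{\alpha_\lambda+u}=(-1)^i\,[y^{\alpha_\lambda+i}]\,(1-y)^i\Phi(y)\ge-1 .$$

Multiplying (1) by $\varphi_j$, summing over $j$ and using (2), we obtain
$$-L\le\sum_\lambda\Lambda_\lambda\le-2\delta cW^2\left(\frac{3n}{4c}\right)^{r-1}.$$
The lemma follows from $W\ge\delta n/4$. $\square$

## Appendix C. Complete proofs for Section 4.2

Polynomials on the Boolean cube are reduced to multilinear form using $z_i^2=z_i$. This keeps integer coefficients integral and does not increase the degree.

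### C.1 Two standard facts about slices

**Lemma 5** (Hegedűs [8]). *Let $q$ be a prime and $q\le w\le\nu-q$. Let $Q$ be a polynomial on $\{0,1\}^\nu$ with integer coefficients and degree less than $q$. If $Q$ vanishes on slice $w$, then $q$ divides $Q(z)$ for every $z$ in slice $w-q$.*

**Proof.** Such a $z$ has at least $2q$ zero coordinates. Choose a set $V$ of $2q-1$ of them, and fix all other coordinates as in $z$. This gives an integer polynomial in the variables of $V$, with constant term $Q(z)$.

Sum this polynomial over all assignments to $V$ with exactly $q$ ones. The sum is zero by assumption. A monomial of degree $i<q$ is counted
$$\binom{2q-1-i}{q-1}=\frac{(q+1-i)(q+2-i)\cdots(2q-1-i)}{(q-1)!}$$
times. This number is congruent to $1$ modulo $q$ for $i=0$, and it is divisible by $q$ for $1\le i<q$. Hence $q$ divides $Q(z)$. $\square$

**Lemma 6.** *A real polynomial $Q$ of degree at most $D$ vanishes on all of $\{0,1\}^\nu$ if either of the following holds.*

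1. *It vanishes at every $z$ with $|z|\le D$.*
2. *It vanishes on more than $D$ slices $w$ with $D\le w\le\nu$.*

**Proof.** If $Q\ne0$, take a monomial of least degree with nonzero coefficient. Then $Q$ is nonzero at the indicator vector of this monomial. This proves the first part.

For the second part, fix $u$ with $|u|\le D$, and average $Q$ over all $z\ge u$ in slice $w$. A monomial with $i$ variables outside the support of $u$ has average $\binom{w-|u|}{i}\big/\binom{\nu-|u|}{i}$. The average of $Q$ is thus a polynomial in $w$ of degree at most $D$. It has more than $D$ roots, so it is identically zero. Taking $w=|u|$ gives $Q(u)=0$, and the first part applies. $\square$

### C.2 Proof of Lemma 3

Suppose that the subcube fixes $u_0$ variables to $0$ and $u_1$ variables to $1$, and leaves $\nu$ variables free. Describe its points by $z\in\{0,1\}^\nu$, where $z_i=1-x_i$. Then $Z=|z|+u_0$. Put
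$$k=n-\theta-u_0,\qquad G(z)=N(x)-\frac{T-1}2 .$$
The hypotheses give
$$k\ge\frac{n-1}2-\delta n\ge0.45n,\qquad \nu-k-1=\theta-1-u_1\ge\delta n.\tag{3}$$
The function $G$ is an integer polynomial of degree at most $d$, and $G>-n/2$ everywhere. Since the forest expresses $f_\theta$,
$$G(z)\ge1\ \text{ if }|z|\ge k+1,\qquad G(z)\le0\ \text{ if }|z|\le k.\tag{4}$$
We have $c=n-\theta-(T-1)/2$, so the claim $N=Z-c$ is equivalent to $G(z)=|z|-k$.

Let $\mathcal P$ be the set of primes in $(\delta n/2,\delta n]$, and put $D=6d^2/\delta$. The assumption on $d$ implies $\delta n\ge5\sqrt{n\ln n}$. By the prime number theorem [16], the interval $(y/2,y]$ contains at least $y/(3\ln y)$ primes for all large $y$. Therefore
$$3d\le3d^2\le D\le\frac{6\,\delta n}{25\ln n}<\frac{\delta n}{3\ln n}\le|\mathcal P| .\tag{5}$$
In particular, $D<\delta n/2\le n/80$, and $D<q$ for all $q\in\mathcal P$. By (3), Lemma 5 applies to slices $k$ and $k+1$ for every $q\in\mathcal P$. Also $k-q\ge0.4n\ge D$.

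*Step 1: few values next to the boundary.* Let $|z|=k+1$. On this input, each tree tests at most $d$ free variables. Some coordinate with $z_i=1$ is therefore tested by at most $Td/(k+1)\le3d$ trees. Flipping it changes no other tree, and by (4) it makes $G$ nonpositive. Hence $G(z)\in\{1,\dots,3d\}$.

*Step 2: a positive integer rate.* By Step 1, the integer polynomial $\prod_{i=1}^{3d}(G-i)$ vanishes on slice $k+1$. Its degree is at most $3d^2$.

Let $q\in\mathcal P$ and $|z|=k+1-q$. By Lemma 5, the prime $q$ divides one of the factors at $z$. So $G(z)=i-\rho q$ for some $i\in\{1,\dots,3d\}$ and some integer $\rho$. From $G(z)\le0$ we get $\rho\ge1$. From $G(z)>-n/2$ we get $\rho q<n$, and hence $\rho\le2/\delta$.

Since $-q=|z|-k-1$, it follows that
$$Q(z)=\prod_{\rho=1}^{\lfloor2/\delta\rfloor}\ \prod_{i=1}^{3d}\Big(G(z)-i-\rho\,(|z|-k-1)\Big)$$
vanishes on slice $k+1-q$ for every $q\in\mathcal P$. The polynomial $Q$ does not depend on $q$, and its degree is at most $D$. By (5) and the second part of Lemma 6, it vanishes everywhere.

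*Step 3: the rate is one.* Let $|z|\le n/10$. If a factor of $Q$ with $\rho\ge2$ vanished at $z$, then (3) would give $G(z)\le3d-0.7n<-n/2$, which is impossible. The product of the factors with $\rho=1$ therefore vanishes at all such $z$. Its degree is at most $3d^2\le n/10$, so it vanishes everywhere by the first part of Lemma 6. Thus
$$H(z):=G(z)-(|z|-k)\in\{0,1,\dots,3d-1\}\qquad\text{for all }z.\tag{6}$$

*Step 4: no remainder.* On slice $k$ we have $H=G\le0$, so $H=0$ there by (6). The integer polynomial $H$ has degree at most $d$. By Lemma 5, each $q\in\mathcal P$ divides its values on slice $k-q$. These values lie in $[0,q)$ by (6), so they are zero. The second part of Lemma 6 now gives $H=0$ everywhere. $\square$

### C.3 Proof of Lemma 4

Since $f_\theta$ is not constant, $L\ge2$. Hence $s\le3\delta^{-1}\ln L$, and
$$2s\le(\delta/5)\sqrt{n/\ln n}.\tag{7}$$
This gives $s+1\le2s\le\delta n/2$, and in particular $\delta n\ge1$.

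We use the following observation twice. Consider at most $L$ subsets of a ground set of at most $n$ elements, each with more than $s$ elements. Then some set of at most $\delta n$ elements of the ground set meets all of them. Indeed, $\lfloor\delta n\rfloor\ge\delta n/2$ independent uniform samples miss a given subset with probability at most $\exp(-(s+1)\delta/2)<1/L$.

First apply the observation to the sets $B_\lambda$ with more than $s$ elements, taken over all leaves of the forest. The resulting set $R$ has the first property.

Now let $x$ be as in the second property, and let $\sigma$ be its set of ones outside $R$. Apply the observation, within the zeros of $x$, to the sets $A_\lambda\setminus(R\cup\sigma)$ with more than $s$ elements. This gives a set $R'$ of at most $\delta n$ zeros of $x$. Fix $R\cup\sigma$ to $1$ and $R'$ to $0$. The resulting subcube contains $x$.

A leaf meeting this subcube has $B_\lambda\cap R=\varnothing$ and $A_\lambda\cap R'=\varnothing$. It therefore tests at most $2s$ free variables. The number of variables fixed to $1$ is at most
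$$(1/2-3\delta)n\le\frac{n-1}2-c-\delta n\le\theta-1-\delta n .$$
The first inequality uses $c\le\delta n$ and $\delta n\ge1$. The second uses $\theta=n-c-(T-1)/2$ and $T\le n$. By (7), Lemma 3 applies with $d=2s$ and gives $N(x)=Z(x)-c$. $\square$

## Appendix D. Omitted details for Section 4.3

### D.1 Proof of Theorem 1

Put $\tau=(T+1)/2$, $c_1=\theta-\tau$ and $c_0=n+1-\theta-\tau$. Then
$$c=\max\{c_0,c_1\},\qquad c_0+c_1=n-T,\qquad c_0-c_1=n+1-2\theta .$$
Both $\theta$ and $n+1-\theta$ are at least $(n+1)/2-c\ge4c$. Let $V(x)$ be the number of trees voting $1$. We need $V(x)\ge\tau$ exactly when $|x|\ge\theta$. This holds at every $x$ with $V(x)=|x|-c_1$.

Call the first $4c$ variables the *block*. Split the other variables into two ordered halves $U_1,U_2$ whose sizes differ by at most one. The forest has one tree for each variable outside the block, and $b=4c-c_0-c_1\ge0$ *block trees*. This makes $T$ trees in total. Every tree first reads the whole block. Let $u$ be the number of ones in it.

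*Case 1: $c_1\le u\le4c-c_0$.* The first $u-c_1$ block trees vote $1$, and the other block trees vote $0$. Each remaining tree outputs its own variable. Then $V(x)=|x|-c_1$.

*Case 2: $u>4c-c_0$.* Put $\gamma=u-4c+c_0$, so that $1\le\gamma\le c$ and $b+\gamma=u-c_1$. Let $\gamma_1=\lceil\gamma/2\rceil$ and $\gamma_2=\lfloor\gamma/2\rfloor$. All block trees vote $1$. The tree of $i\in U_j$ votes $1$ exactly when $x_i=1$ or fewer than $\gamma_j$ zeros precede $i$ in $U_j$. Thus
$$V(x)=b+\sum_{j=1}^2\min\big\{|x_{U_j}|+\gamma_j,\ |U_j|\big\}.\tag{8}$$
If $|x|\le\theta$, the number of zeros in each half is at least
$$\frac{n-4c-1}2-(\theta-u)\ \ge\ 2c+\frac{n+1-2\theta}{2}-c_0\ =\ 2c-\frac{c_0+c_1}2\ \ge\ c .$$
Both minima in (8) then equal their first argument, and $V(x)=|x|-c_1$.

If $|x|>\theta$, change ones outside the block to zeros until exactly $\theta$ ones remain. This is possible because $u\le4c\le\theta$, and it does not increase (8). Hence $V(x)\ge\theta-c_1=\tau$.

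*Case 3: $u<c_1$.* The block has more than $4c-c_1$ zeros. Exchanging $0$ and $1$ in the inputs and votes exchanges $\theta$ with $n+1-\theta$ and $c_0$ with $c_1$. This turns the case into Case 2, and we use the corresponding trees.

It remains to count leaves. Put $h=\lceil c/2\rceil$. The block has $16^c$ assignments. Under each of them, a tree reads at most its own variable and then, for one value of that variable, scans at most $n/2$ others. The scan stops once it has found a prescribed number, at most $h$, of zeros (of ones in Case 3). A leaf of the scan is determined by the positions found. Each tree therefore has at most
$$16^c\left(1+\sum_{i=0}^h\binom{\lfloor n/2\rfloor}{i}\right)\le2\cdot16^c\left(\frac{en}{2h}\right)^h\le2\cdot16^c\left(\frac{3n}c\right)^h$$
leaves. $\square$

### D.2 Proof of Theorem 2

We first combine Lemmas 2 and 4. Let $n\ge n_0$, $0<\delta\le1/40$ and $1\le c\le\delta n$. Let $r$ be a positive integer with $r-1\le(1/2-6\delta)c$. We claim that
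$$\mathcal C(n,\theta,T)\ge\min\left\{\exp\Big(\frac{\delta^2}{30}\sqrt{\frac n{\ln n}}\Big),\ \frac{\delta^3cn^2}8\Big(\frac{3n}{4c}\Big)^{r-1}\right\}.\tag{9}$$

Assume $\theta\le(n+1)/2$, and take a forest expressing $f_\theta$ whose size is below the first term. Fix to $1$ the set $R$ given by Lemma 4, and let $I$ be its complement. On $\{0,1\}^I$, the function $N$ is the sum of the restrictions of the leaves labeled $0$ with $B_\lambda\cap R=\varnothing$. Fixing $R$ introduces no zeros, so by Lemma 4 these leaves satisfy the hypotheses of Lemma 2. Their number is thus at least the second term, which proves (9).

Now let $c\le n^{1/7}$, and choose $\delta=1/(40c)$ and $r=\lceil c/2\rceil$. Then $c\le\delta n$ for $n\ge n_0$, and
$$r-1\le\frac c2-\frac12\le\Big(\frac12-6\delta\Big)c .$$
The second term of (9) equals
$$\frac{n}{384000\,c}\left(\frac{3n}{4c}\right)^{\lceil c/2\rceil}.$$
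Its logarithm is at most $2n^{1/7}\ln n$. The logarithm of the first term is at least $n^{3/14}/(48000\sqrt{\ln n})$, which is larger for $n\ge n_0$. The minimum in (9) is therefore the second term, and the theorem follows. $\square$

## Appendix E. Omitted details for Section 4.4

**Proof of Theorem 3.** Take a forest of $n-2c$ trees and size $L$ expressing majority. Put $c'=\min\{c,\lfloor\sqrt n\rfloor\}$. Add $c-c'$ pairs of constant trees with opposite labels. The new forest still expresses majority, has deficit $c'$, and has size at most $L+n$.

Apply (9) with $\delta=1/40$ and $r-1=\lfloor c'/3\rfloor$. This is allowed because $c'\le n/40$ and $1/2-6\delta=0.35$. We obtain
$$L+n\ge\min\left\{\exp\Big(\frac{\sqrt{n/\ln n}}{48000}\Big),\ \frac{n^2}{512000}\Big(\frac{3\sqrt n}4\Big)^{\lfloor c'/3\rfloor}\right\}.$$

For $n\ge n_0$, the first term is at least $n+\exp(10^{-5}\sqrt{n/\ln n})$. Since $3\sqrt n/4\ge n^{3/7}$ and $\lfloor c'/3\rfloor\ge(c'-2)/3$, the second term is at least
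$$\frac{n^{(12+c')/7}}{512000}\ge n+n^{c'/7}.$$
Hence
$$L\ge\min\Big\{n^{c'/7},\ \exp\big(10^{-5}\sqrt{n/\ln n}\big)\Big\}.$$
If $c'=c$, this is the stated bound. Otherwise $c'=\lfloor\sqrt n\rfloor$, the minimum is the exponential term, and the stated bound again follows.

Finally, if $n-T(n)$ is unbounded, this bound makes $\ln\mathcal C/\ln n$ unbounded, so the size is not polynomial. If $n-T(n)$ is bounded, Theorem 1 gives polynomial size, and $n$ stumps suffice when $T=n$. $\square$
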